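# The Power–Delay–Information Tradeoff in Multi-user Uplink Scheduling with Finitely Many Rates and Channel States

Claude

*Autonomous unpublished manuscript*

*Abstract*—An uplink scheduler knows about the users' queues only what the users tell it. We study the joint tradeoff between average power, individual average delays, and the mutual information rate between each user's arrivals and the base station's observations. Arrivals are bounded and i.i.d., fading is i.i.d., and there are finitely many rates and channel states. For any number of users and almost every arrival rate vector in the capacity region, we determine the tradeoff exactly to first order at large delay. A user with arrival variance $\sigma^2$ and information rate $J$ must set aside a backlog $\sigma\sqrt{\kappa/J}$, where $\kappa\approx3.787$ is universal. Only the remaining backlog reduces the power, and it does so at the optimal centralized exponential rate. An on-line algorithm that knows neither the arrival nor the channel statistics attains this tradeoff, and is stable in closed loop when the delay budgets are large enough. If reports travel over Gaussian links with noiseless feedback and their energy is counted, the least excess power obeys an inverse square law in the delay, with an explicit constant that does not depend on the fading. For reports measured in bits, we determine the order of the required rate.

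## I. INTRODUCTION

A transmitter on a fading channel saves energy by holding packets until they can be sent cheaply. On an uplink, the packets are held by the users, while the slot is assigned by the base station. Any use of the queue lengths therefore has to be paid for in signalling.

Salodkar, Karandikar and Borkar [1] name this overhead, together with the size of the state space and the unknown statistics, as an obstacle to optimal uplink scheduling. In their scheme each user sends a three-bit bid in every slot. Their simulations show that finer bids save power, and they leave open the tradeoff between the accuracy of the information and the resources spent on conveying it [1, Remark 4]. We address this question over all signalling protocols.

### A. Related Work

*1) Power and Delay:* Berry and Gallager [2] showed that, for a strictly convex power function, coming within $\varepsilon$ of the minimum power requires a delay of order at least $\varepsilon^{-1/2}$. Neely [3] extended this to the multi-user downlink. He also showed that a delay of order $\log(1/\varepsilon)$ suffices in the piecewise linear case; see [4], [5] for single links. The model of [1] is piecewise linear. These results give the scheduler the queue lengths for free. So does the literature on optimal overflow exponents [6], [7], whose exponential rule and Lyapunov method we adapt, together with the drift steering of [3].

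*2) The Cost of Information:* Gallager [8] observed that timely delivery necessarily reveals arrival times. For Poisson traffic of rate $\lambda$ and mean delay $d$, he proved a lower bound of $-\log(1-e^{-\lambda d})$ nats per message. Information rates have since been traded against control cost for linear systems [9], [10], and against throughput for channel state feedback [11].

The work closest to ours in method is that of Li, Khisti and Mahajan [12] on privacy with a finite battery. They express the least leakage of an i.i.d. demand as a minimum of $H(S-X)-H(S)$, and attain it with a policy whose output is again i.i.d. Our Lemmas 2(b) and 3 are their arguments, applied to a queue. The papers [8], [12] involve neither transmit power nor competition for a channel. To our knowledge, the joint tradeoff has not been determined even for one user.

### B. Our Contributions

Items 1)–3) concern the limit of large delays. They assume that the arrival rate vector is *regular*, which excludes only finitely many hyperplanes from the capacity region.

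1) We find the optimal exponent of the excess power under individual delay and information constraints (Theorem 1). The converse covers interactive and randomized protocols. It shows that, to first order, a packet held to save information cannot also serve to save power.

2) We give an on-line algorithm that attains the tradeoff without knowing the statistics (Theorem 2). Its stability is proved with the learning in the loop, a step that [1] leaves open for its own scheme.

3) We express the result in physical resources (Theorem 3). With signalling energy counted on Gaussian feedback links, the logarithmic law of [3] gives way to a square root law, whose constant we find. For bits, with known statistics, we obtain the order but not the constant.

4) At every delay, and without regularity, treating reporting and scheduling separately loses at most a factor of two in each user's backlog when the statistics are known (Proposition 1).

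Sections II and III give the model and the problem. Section IV describes the algorithm. Section V contains the theorems and their proofs, and Section VI concludes.

## II. SYSTEM MODEL

### A. Queues and Channels

There are $N$ users. In slot $n$, user $i$ receives $A_n^i$ packets. These numbers are i.i.d. with a law $\zeta_i$ whose support is $\{0,\dots,A\}$, $A\ge1$. Their mean is $\gamma_i$ and their variance is $\sigma_i^2$. The channel vectors $X_n=(X_n^1,\dots,X_n^N)$ are i.i.d. on a finite set, each element of which has positive probability. The $N$ arrival sequences and the channel sequence are independent.

At most one user transmits in a slot. In channel state $x$, the action set $\mathcal U(x)$ consists of the vectors $u\in\mathbb Z_+^N$ with at most one nonzero coordinate and with $u_i\le\hat R_i(x^i)$. Let $\hat R$ be the largest of these limits. Sending $u_i$ packets takes power $P(x^i,u_i)$, which is nondecreasing in $u_i$ and vanishes at $u_i=0$.

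We work with the post-decision backlog
$$Z_n=Z_{n-1}+A_n-U_n,\qquad Z_0=0,\qquad U_n\in\mathcal U(X_n).$$
As in [1], only packets that have arrived can be sent, so $Z_n\ge0$.

### B. Protocols

User $i$ sees its own arrivals and has a private random seed. A public record contains the channel states so far and all messages. In each slot, after the arrivals and the channel states are realized, the parties speak in a predetermined finite sequence of rounds.

- A message of the base station is drawn from a law that depends on the record.
- A message of user $i$ is drawn from a law that depends on the record, its seed and its arrivals so far.

Messages take values in standard Borel spaces and may be empty, so adaptive polling is included. A user's message is what the base station receives, so noise on the control link is included too.

Let $\mathcal F_n$ be the record at the end of slot $n$. We require $U_n$ to be a function of $\mathcal F_n$. Thus a rate chosen by a user counts as a message, as it does in [1]. A *centralized policy* is a protocol in which all arrivals are announced.

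For Theorem 3(a) only, we specify the control links. On a *Gaussian feedback link*, a message is a waveform $d\Xi_\tau=S_\tau\,d\tau+d\mathsf W_\tau$, $0\le\tau\le1$, where $\mathsf W$ is a fresh standard Brownian motion. User $i$ sees $\Xi$ causally and spends energy $\frac12N_i\int_0^1S_\tau^2\,d\tau$. The constant $N_i>0$ is the noise level of its link.

## III. PROBLEM FORMULATION

### A. Power, Delay and Information

Logarithms are natural and vector inequalities are componentwise. Write $\langle\xi_n\rangle=\limsup_n n^{-1}\sum_{k=1}^n\mathbf E\xi_k$. The power, backlog and information rate of user $i$ are
$$\bar P_i=\langle P(X_n^i,U_n^i)\rangle,\qquad \bar Z_i=\langle Z_n^i\rangle,\qquad J_i=\limsup_n\frac1nI(A_1^i,\dots,A_n^i;\mathcal F_n).$$
By Little's law, a constraint on $\bar Z_i$ is a constraint on average delay. We show below that $J_i$ bounds both the bit rate and the signalling energy from below.

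Fix weights $w_i>0$. Put $P_w(x,u)=\sum_iw_iP(x^i,u_i)$ and $\bar P_w=\langle P_w(X_n,U_n)\rangle$. Let $\Phi(\gamma')$ be the minimum of $\mathbf EP_w(X,U)$ over randomized rules $U\in\mathcal U(X)$ with $\mathbf EU=\gamma'$. This is a convex polyhedral function, and its domain is the capacity region. The *excess power* of a protocol is
$$\varepsilon=\bar P_w-\Phi(\gamma).$$
We seek the least excess power under constraints on every $\bar Z_i$ and every $J_i$.

### B. Regular Arrival Rates

Call $\gamma$ *regular* if $\Phi$ is finite and affine on a neighborhood of $\gamma$. The other points of the capacity region lie on finitely many hyperplanes.

For $\nu'\in\mathbb R^N$ let $h_{\nu'}(x)=\max_{u\in\mathcal U(x)}[\nu'\cdot u-P_w(x,u)]$. For regular $\gamma$ put $\nu=\nabla\Phi(\gamma)$, and let $T(x)$ be the set of maximizers in $h_\nu(x)$. We call these actions *efficient*. For $\theta\in\mathbb R^N$ and $t\in(0,\infty)^N$ define
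$$\Lambda(\theta)=\log\mathbf E\exp\Big(-\theta\cdot A_1+\min_{u\in T(X_1)}\theta\cdot u\Big),$$
$$\mathcal E(t)=\inf\{\theta\cdot t:\ \theta\ge0,\ \Lambda(\theta)>0\},$$
with $\inf\emptyset=\infty$. The function $\mathcal E$ is nondecreasing and positively homogeneous.

### C. The Information Cost of a Reserve

Let $p$ be a law on $\mathbb Z_+$ with finite mean $m(p)$. For $Y\sim p$ independent of $A^i\sim\zeta_i$, put
$$\mathcal I_i(p)=I(A^i;Y+A^i)=H(Y+A^i)-H(Y).$$
This is convex in $p$, because mutual information is convex in the channel.

Let $-\alpha=-2.3381\ldots$ be the largest zero of the Airy function. Put $f(x)=\mathrm{Ai}(x-\alpha)$ for $x\ge0$ and $f(x)=0$ for $x<0$. This is the classical ground state of a linear potential on the half line. Finally, let
$$\kappa=\frac{8\alpha^3}{27},\qquad d_i(\rho)=\sigma_i\sqrt{\kappa/\rho_i}\quad\text{for }\rho\in(0,\infty]^N.$$

## IV. SOLUTION STRATEGY: SEPARATING REPORTING FROM SCHEDULING

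Each backlog is split as $Z_n^i=Y_n^i+W_n^i$. The *reserve* $Y_n^i$ is hidden from the base station, while $W_n^i$ has been reported to it. Both start at zero. The design parameters are a scale $s$ and vectors $r,t\in(0,\infty)^N$. The algorithm keeps the mean reserve near $sr$ and the reported backlog near $st$.

### A. Reporting Algorithm for the Users

Put $M_i=3r_is/(2\alpha)$, with $s$ large enough that every $M_i\ge3$, and let
$$p_i(y)\propto f\big((y+1)/M_i\big)^2,\qquad 0\le y\le M_i\log M_i. \tag{1}$$
For laws $\zeta$ and $p$, define the kernel of [12],
$$k_{\zeta,p}(b\mid v)=\frac{\zeta(b)\,p(v-b)}{(\zeta*p)(v)}. \tag{2}$$
In slot $n$, user $i$ does the following.

1) It forms the estimate $\hat\zeta_i(a)=(1+\#\{k<n:A_k^i=a\})/(n+A)$.

2) It draws $B_n^i$ from $k_{\hat\zeta_i,p_i}(\cdot\mid Y_{n-1}^i+A_n^i)$ and reports it.

3) It sets $Y_n^i=Y_{n-1}^i+A_n^i-B_n^i$, which stays in the support of $p_i$.

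### B. User Selection Algorithm

The base station learns $\nu$ from the empirical dual problem, as in [13]. After each slot $m$ that is a power of two, it takes $\hat\nu$ to be a maximizer of
$$\nu'\mapsto\frac1m\sum_{k\le m}\big[\nu'\cdot B_k-h_{\nu'}(X_k)\big]. \tag{3}$$
Initially, or if no maximizer exists, $\hat\nu=0$.

Let $K=s^{1/2}$ and $c=s^{-1/4}$. In slot $n$, put $y=W_{n-1}-st$ and
$$\varphi_i(y)=c\,e^{cy_i/K}-t_i^{-1}e^{-y_i/(Kt_i)}. \tag{4}$$
The bid of user $i$ is the lexicographically largest pair
$$\big(\hat\nu_iu_i-w_iP(X_n^i,u_i),\ \ \varphi_i(y)\,u_i\big),\qquad0\le u_i\le\hat R_i(X_n^i).$$
The highest bid wins, with ties broken in a fixed order. If $u$ is the winning action, then $U_n=\min(u,W_{n-1}+B_n)$ and $W_n=W_{n-1}+B_n-U_n$.

### C. Discussion

The algorithm keeps the auction form of [1]. Given $\hat\nu$, a bid depends only on one user's channel and reported backlog, and the selection takes time linear in $N$. The bids are computed at the base station. When $\hat\nu=\nu$, the winning action maximizes $\varphi(y)\cdot u$ over $T(X_n)$.

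## V. ANALYSIS OF THE TRADEOFF

In the three theorems, the model is fixed, $\gamma$ is regular, and $s\to\infty$. Thresholds on $s$ and error terms may depend on the model and on the fixed vectors.

*Theorem 1:* Fix $\delta\in(0,\infty)^N$ and $\rho\in(0,\infty]^N$. Consider the protocols that satisfy
$$\bar Z_i\le s\delta_i,\qquad J_i\le\rho_i/s^2,\qquad i=1,\dots,N. \tag{5}$$

(a) If $\delta_i<d_i(\rho)$ for some $i$, there is no such protocol for large $s$.

(b) If $\delta_i>d_i(\rho)$ for all $i$, the infimum $\varepsilon^*(s)$ of their excess powers satisfies
$$\lim_{s\to\infty}\frac1s\log\frac1{\varepsilon^*(s)}=\mathcal E\big(\delta-d(\rho)\big).$$

*Theorem 2:* Fix $r,t\in(0,\infty)^N$. The algorithm of Section IV has $\sup_n\mathbf E|Z_n|<\infty$ for all large $s$, and
$$\bar Z_i\le(r_i+t_i+o(1))s,\qquad J_i\le\frac{\kappa\sigma_i^2+o(1)}{r_i^2s^2},\qquad\liminf_{s\to\infty}\frac1s\log\frac1\varepsilon\ge\mathcal E(t).$$

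Thus each split $\delta=r+t$ of the delay budget gives an optimal point of the tradeoff, whatever the regular statistics are.

*Theorem 3:* Fix $\delta\in(0,\infty)^N$.

(a) Suppose that all user messages travel over Gaussian feedback links, and let $\bar S_i$ be the average signalling power of user $i$. Then
$$\inf_{\bar Z\le s\delta}\Big(\bar P_w+\sum_iw_i\bar S_i\Big)=\Phi(\gamma)+\frac{\kappa+o(1)}{s^2}\sum_i\frac{w_iN_i\sigma_i^2}{\delta_i^2}.$$
Any constant larger than $\kappa$ is attained without knowledge of the statistics.

(b) Suppose that the statistics are known, and let $0<\lambda<\mathcal E(\delta)$. There is a constant $C$ such that, for large $s$, some protocol with ternary messages has $\bar Z\le s\delta$, $\varepsilon\le e^{-\lambda s}$, and message entropy rate at most $C/s^2$ for each user. No protocol with $\bar Z\le s\delta$ gives any user an entropy rate $o(s^{-2})$.

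*Remark 1:* Consider a channel without fading, with equal weights, a common rate limit and a strictly convex $P$. Let $k<\sum_i\gamma_i<k+1\le\hat R$ for an integer $k\ge1$. The efficient actions send $k$ or $k+1$ packets of any one user, so
$$\Lambda(\theta)=\sum_i\log\mathbf Ee^{-\theta_iA^i}+k\min_i\theta_i\qquad(\theta\ge0).$$
Lowering all coordinates of $\theta$ to the smallest one cannot decrease $\Lambda$. Hence $\mathcal E(t)=\theta^*\sum_it_i$, where $\theta^*$ is the positive root of $\Lambda(\theta,\dots,\theta)=0$. To first order, Theorem 1 then reads
$$\sum_i\bar Z_i=\frac1{\theta^*}\log\frac1\varepsilon+\sum_i\sigma_i\sqrt{\frac\kappa{J_i}}.$$
The users can share the first term in any proportion. Each must hold its own part of the second.

### A. Efficient Actions

*Lemma 1:* Let $\gamma$ be regular.

(a) There is a constant $C$ such that every protocol with finite $\bar Z$ satisfies
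$$C^{-1}\langle\mathbf 1\{U_n\notin T(X_n)\}\rangle\le\varepsilon\le C\langle\mathbf 1\{U_n\notin T(X_n)\}\rangle.$$

(b) $\mathcal E(t)>0$. If $0<\lambda<\mathcal E(t)$, there is $\beta>0$ such that $\Lambda(\theta)\le-\beta|\theta|$ for all $\theta$ within distance $\beta$ of $\mathcal S=\{\theta\ge0:\theta\cdot t\le\lambda\}$.

(c) If the empirical mean of the reports and the empirical channel law are close enough to $\gamma$ and the true channel law, then $\nu$ is the unique maximizer of (3).

*Proof:* For $\gamma'$ near $\gamma$, $\nu$ is the gradient of the convex function $\Phi$ at $\gamma'$. An optimal rule for $\gamma'$ therefore maximizes $\mathbf E[\nu\cdot U-P_w(X,U)]$ over all rules, and so uses only efficient actions. It follows that $\Phi(\gamma)=\nu\cdot\gamma-\mathbf Eh_\nu(X)$. Taking $\gamma'=\gamma-\beta_0\theta/|\theta|$ for a small $\beta_0>0$, it also follows that
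$$\mathbf E\min_{u\in T(X)}\theta\cdot u\le\theta\cdot\gamma-\beta_0|\theta|\qquad(\theta\in\mathbb R^N). \tag{6}$$

(a) The function $q(x,u)=h_\nu(x)-\nu\cdot u+P_w(x,u)$ takes finitely many values. It is zero on efficient actions and positive on the others. We have
$$\frac1n\sum_{k\le n}\mathbf EP_w(X_k,U_k)=\Phi(\gamma)-\frac{\nu\cdot\mathbf EZ_n}n+\frac1n\sum_{k\le n}\mathbf Eq(X_k,U_k).$$
Bounded increments and finite $\bar Z$ imply $\mathbf EZ_n=O(\sqrt n)$. Hence $\varepsilon=\langle q(X_n,U_n)\rangle$.

(b) By (6), $\Lambda(\theta)\le-\beta_0|\theta|/2$ near the origin, so $\mathcal E(t)>0$. Let $\theta\in\mathcal S\setminus\{0\}$. The map $a\mapsto\Lambda(a\theta)$ is convex on $[0,\infty)$ and negative for small $a>0$. It is nonpositive at some $a>1$, because $\lambda<\mathcal E(t)$. Thus $\Lambda(\theta)<0$. Continuity and compactness complete the argument.

(c) We have $h_{\nu+\theta}(x)\ge h_\nu(x)+\max_{u\in T(x)}\theta\cdot u$. By (6) applied to $-\theta$, the value of (3) at $\nu+\theta$ is below its value at $\nu$ by at least $\beta_0|\theta|/2$, once the estimates are accurate enough. ∎

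### B. Information Carried by a Protocol

Let $p_n^i$ be the conditional law of $Z_n^i$ given $\mathcal F_n$. Part (a) of the next lemma is the rectangle property of communication protocols [14].

*Lemma 2:* Every protocol has the following properties.

(a) Given $\mathcal F_n$, the backlogs $Z_n^1,\dots,Z_n^N$ are independent.

(b) $\langle\mathcal I_i(p_n^i)\rangle\le J_i$.

(c) For each round of user $i$, let $\mu$ be the law from which its message is drawn, and let $\mu_0$ be any law determined by the preceding record. Then $I(A_1^i,\dots,A_n^i;\mathcal F_n)\le\sum\mathbf ED(\mu\|\mu_0)$, summed over its rounds up to slot $n$. For discrete messages, $J_i$ is at most their entropy rate.

*Proof:* Let $\omega^i$ consist of the seed and the whole arrival sequence of user $i$. We show by induction that the $\omega^i$ are independent given the record. A channel state or a base station message is conditionally independent of all of them. If user $i$ sends a message $\xi$, then $(\omega^i,\xi)$ and the $\omega^j$, $j\ne i$, are independent given the old record. Conditioning on $\xi$ preserves this independence. This proves (a).

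It also shows that only the rounds of user $i$ contribute to the chain rule for $I(\omega^i;\mathcal F_n)$. Each contributes at most $\mathbf ED(\mu\|\mu_0)$, and at most the conditional entropy of the message. This proves (c).

For (b), drop the user index and let $I_k=I(A_1,\dots,A_k;\mathcal F_k)$. The arrival $A_k$ is independent of the past, and $U_k$ is determined by $\mathcal F_k$. Hence
$$\begin{aligned}I_k-I_{k-1}&=I(A_1,\dots,A_k;\mathcal F_k\mid\mathcal F_{k-1})\\&\ge H(Z_{k-1}+A_k\mid\mathcal F_{k-1})-H(Z_{k-1}+A_k\mid\mathcal F_k)\\&=\mathbf E\,\mathcal I(p_{k-1})+H(Z_{k-1}\mid\mathcal F_{k-1})-H(Z_k\mid\mathcal F_k).\end{aligned}$$
Sum over $k$ and use $H(Z_n)\le\log(nA+1)$. ∎

*Lemma 3:* Let $Y_0\sim p$, and let user $i$ report with the kernel $k_{\zeta_i,p}$. Then the reports are i.i.d. with law $\zeta_i$, every $Y_n$ has law $p$, and
$$\mathbf ED\big(k_{\zeta_i,p}(\cdot\mid Y_{n-1}+A_n)\,\|\,\zeta_i\big)=\mathcal I_i(p).$$

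*Proof:* Suppose that $Y_{n-1}\sim p$ is independent of the earlier reports. Given these reports, (2) shows that $(B_n,Y_n)$ equals $(b,y)$ with probability $\zeta_i(b)p(y)$. Induction gives the first two claims. The expected divergence equals $I(B_n;B_n+Y_n)=\mathcal I_i(p)$. ∎

These two lemmas already locate the tradeoff within a factor of two, with no asymptotics and no regularity assumption.

*Proposition 1:* (a) For each protocol with finite $\bar Z$ there are laws $p_i$ with $m(p_i)\le\bar Z_i$ and $\mathcal I_i(p_i)\le J_i$.

(b) Let the statistics be known. Given laws $p_i$ of finite mean and a centralized policy with performance $(\bar P^c,\bar Z^c)$, there is a protocol with
$$\bar P_i\le\bar P_i^c,\qquad\bar Z_i\le\bar Z_i^c+m(p_i),\qquad J_i\le\mathcal I_i(p_i).$$

A centralized policy can simulate any protocol. So the protocols in (b) match all the powers and information rates of any given protocol, with at most twice its backlogs.

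*Proof:* (a) Let $\bar p_n$ be the average of the laws of $Z_1^i,\dots,Z_n^i$. By convexity and Lemma 2(b), $\limsup_n\mathcal I_i(\bar p_n)\le J_i$. The means are bounded, so a subsequence converges to a law $p_i$. Both the mean and the mutual information are lower semicontinuous.

(b) The base station draws independent $Y_0^i\sim p_i$ and announces them. The users report as in Lemma 3. The centralized policy is run on the reports, ignoring $Y_0$, and the first $Y_0^i$ packets granted to user $i$ are cancelled.

Let $C_n^i$ be the cumulative grant. Then $C_n^i\le Y_0^i+\sum_{k\le n}A_k^i$, so the actual cumulative service $(C_n^i-Y_0^i)^+$ is feasible. The actual backlog is at most $Y_n^i$ plus the backlog of the centralized policy. Now apply Lemma 3, and Lemma 2(c) with $\mu_0=\zeta_i$. ∎

### C. Large Reserves

For $\theta>0$ and $Y\sim p$, define the *soft minimum*
$$\ell_\theta(p)=-\theta^{-1}\log\mathbf Ee^{-\theta Y}\in[0,m(p)].$$
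The next lemma shows that a law with a low information cost has its mean far above its soft minimum.

*Lemma 4:* (a) For $\theta,\eta>0$ there is $M_0$ such that, for all $M\ge M_0$ and all finitely supported $p$,
$$m(p)-\ell_\theta(p)\ge M(\alpha-\eta)-\frac{M^3}{2\sigma_i^2}\,\mathcal I_i(p). \tag{7}$$

(b) As $s\to\infty$, the law (1) satisfies $m(p_i)\sim r_is$ and $\mathcal I_i(p_i)\sim\kappa\sigma_i^2/(r_is)^2$. Its smallest positive mass is at least $\exp(-O((\log s)^{3/2}))$.

*Proof:* We drop the user index. On $(0,\infty)$ we have $f>0$ and $f''=(x-\alpha)f$. We also use the standard expansions, as $x\to\infty$,
$$\log\mathrm{Ai}(x)\sim-\tfrac23x^{3/2},\qquad \mathrm{Ai}'(x)/\mathrm{Ai}(x)=-\sqrt x-\tfrac1{4x}+O(x^{-5/2}).$$

(a) Put $\eta'=\eta/3$ and $g_0(x)=-2f'(x+\eta')/f(x+\eta')$ for $x>-\eta'$. Then
$$g_0'-g_0^2/2=2(\alpha-\eta'-x).$$
Choose $x_0>0$ such that $g_0>0$ and $0\le g_0'\le\eta'$ on $[x_0,\infty)$. Let $g=g_0$ on $[-\eta'/2,x_0]$. To the right of $x_0$ let $g'=\chi g_0'$, where $\chi$ falls smoothly from $1$ to $0$ on $[x_0,x_0+1]$. There $0<g\le g_0$ and $g'\ge g_0'-\eta'$. To the left, extend $g$ smoothly so that it is eventually constant. Then $g$, $g'$ and $g''$ are bounded, and for some $C$ and all real $x$,
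$$g'(x)-\tfrac12g(x)^2\ge2(\alpha-2\eta'-x)-C(1+|x|)\mathbf 1\{x<-\eta'/2\}. \tag{8}$$

Let $Y\sim p$ and $\mathsf a\sim\zeta$ be independent. Put $\ell=\ell_\theta(p)$, $\xi=(Y-\ell)/M$ and $\phi(v)=M^{-1}g((v-\ell)/M)$. Let
$$\psi(z)=\log\mathbf Ee^{z(\mathsf a-\gamma)}=\sigma^2z^2/2+O(|z|^3).$$
Apply the Donsker–Varadhan inequality to the law of $\mathsf a$ given $Y+\mathsf a$, and expand $\phi$ around $Y$. This gives
$$\begin{aligned}\mathcal I(p)&\ge\mathbf E\big[(\mathsf a-\gamma)\phi(Y+\mathsf a)-\psi(\phi(Y+\mathsf a))\big]\\&=\frac{\sigma^2}{M^2}\mathbf E\big[g'(\xi)-\tfrac12g(\xi)^2\big]+O(M^{-3}),\end{aligned}$$
uniformly in $p$.

Since $\mathbf Ee^{-\theta(Y-\ell)}=1$, we have $\mathbf P(\xi<-x)\le e^{-\theta Mx}$. The expectation of the last term of (8) at $\xi$ therefore tends to zero as $M\to\infty$, uniformly in $p$. For large $M$ we obtain $\mathcal I(p)\ge2\sigma^2M^{-2}(\alpha-\eta-\mathbf E\xi)$, which is (7).

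(b) Multiply the equation for $f$ by $f$, and separately by $xf'$, and integrate by parts. This gives
$$\int f'^2=\int(\alpha-x)f^2=\int(2x-\alpha)f^2.$$
Hence $\int xf^2=\frac{2\alpha}3\int f^2$ and $\int f'^2=\frac\alpha3\int f^2$. The normalizing sum in (1) is $\Sigma\sim M\int f^2$, and $m(p)\sim2\alpha M/3=rs$.

Put $g_v(a)=\sqrt{\Sigma\,p(v-a)}$. Then
$$\mathcal I(p)=\Sigma^{-1}\sum_v\mathrm{Ent}(g_v^2),\qquad \mathrm{Ent}(g^2)=\mathbf E_\zeta\Big[g^2\log\frac{g^2}{\mathbf E_\zeta g^2}\Big].$$
When $v/M\to x>0$, Taylor expansion gives $M^2\,\mathrm{Ent}(g_v^2)\to2\sigma^2f'(x)^2$. Moreover,
$$\mathrm{Ent}(g^2)\le\frac{\mathrm{Var}_\zeta(g^2)}{\mathbf E_\zeta g^2}\le\frac4{\min_a\zeta(a)}\max_{a,a'}|g(a)-g(a')|^2.$$
Since $f$ is Lipschitz and $f'$ decays rapidly, this bound justifies dominated convergence. The at most $A$ terms that straddle the upper end of the support are smaller than every power of $1/M$. Thus
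$$\mathcal I(p)\sim\frac{2\sigma^2\alpha}{3M^2}=\frac{\kappa\sigma^2}{(rs)^2}.$$
The bound on the smallest mass follows from $f'(0+)>0$ and the expansion of $\log\mathrm{Ai}$. ∎

### D. The Converse in Theorem 1

We show that low power forces the soft minima of the base station's posterior laws to be large. A low information rate then forces the means to be larger still.

Take a protocol that satisfies (5), and fix $\theta_i,\eta>0$. If $\rho_i<\infty$, apply (7) to $p_n^i$ with $M=s\mu_i$, where $\mu_i=\sigma_i\sqrt{2\alpha/(3\rho_i)}$. This choice gives $\alpha\mu_i-\mu_i^3\rho_i/(2\sigma_i^2)=d_i(\rho)$. By Lemma 2(b),
$$0\le\langle\ell_{\theta_i}(p_n^i)\rangle\le s\big(\delta_i-d_i(\rho)+\eta\mu_i\big) \tag{9}$$
for all $s$ above a threshold that does not depend on the protocol. If $\rho_i=\infty$, then (9) holds with $\mu_i=0$, because $\ell_\theta(p)\le m(p)$. Taking $\eta$ small proves part (a).

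Now fix $\theta\ge0$ with $\Lambda(\theta)>0$. If there is no such vector, $\mathcal E$ is infinite and the converse is trivial. Since $\theta\cdot(Z_{n-1}+A_n)\ge0$,
$$e^{-\theta\cdot Z_n}\ge e^{-\theta\cdot Z_{n-1}}\exp\Big(-\theta\cdot A_n+\min_{u\in T(X_n)}\theta\cdot u\Big)-e^{|\theta|\hat R}\,\mathbf 1\{U_n\notin T(X_n)\}.$$
The first term on the right has expectation $e^{\Lambda(\theta)}\mathbf Ee^{-\theta\cdot Z_{n-1}}$. Averaging over $n$ and using Lemma 1(a), we get
$$\langle e^{-\theta\cdot Z_n}\rangle\le C_\theta\,\varepsilon, \tag{10}$$
where $C_\theta$ depends only on $\theta$ and the model.

By Lemma 2(a),
$$\mathbf E[e^{-\theta\cdot Z_n}\mid\mathcal F_n]=\exp\Big(-\sum_{i:\theta_i>0}\theta_i\,\ell_{\theta_i}(p_n^i)\Big).$$
Apply Jensen's inequality over both the record and time. With (9) and (10), this yields
$$\log\frac1{C_\theta\varepsilon}\le s\sum_i\theta_i\big(\delta_i-d_i(\rho)+\eta\mu_i\big).$$
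Divide by $s$, let $s\to\infty$ and then $\eta\to0$, and take the infimum over $\theta$. This proves that the upper limit in part (b) is at most $\mathcal E(\delta-d(\rho))$. ∎

### E. Queue Stability and Optimality of the Algorithm

Fix $t$ and $0<\lambda<\mathcal E(t)$. For general $K,c>0$ and $y\in\mathbb R^N$ put
$$G(y)=\sum_i\big(e^{-y_i/(Kt_i)}+e^{cy_i/K}\big),\qquad F=K\log G,\qquad V=e^{\lambda F}.$$
Then $\nabla F=\varphi/G$, with $\varphi$ as in (4), and
$$F(y)\ge\max(0,\ cy_i,\ -y_i/t_i)\quad\text{for every }i. \tag{11}$$

*Lemma 5:* There are constants $c_0>0$ and $C_0\ge1$ with the following property. Let $\Delta\ge0$, $c\le c_0$, $K\ge C_0(1+\Delta)/c$ and $|\hat y-y|\le\Delta$. Let $u(x)$ maximize $\varphi(\hat y)\cdot u$ over $T(x)$, and let $B$ be distributed as $A_1$, independently of $X$. Then
$$\mathbf EV\big(y+B-u(X)\big)\le e^{-1/K}V(y)+(C_0/c)^{\lambda K}. \tag{12}$$
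Also, $V$ is decreasing in $y_i$ on $\{y_i\le0\}$.

*Proof:* Take $c_0<\min(1,\beta/\lambda,\min_it_i^{-1})$, with $\beta$ from Lemma 1(b). The last claim then follows from (4).

Put $\theta=-\lambda\nabla F(y)$. The Hessian of $F$ has norm $O(1/K)$, uniformly in $y$ and $c$, and $B-u(X)$ is bounded. Hence
$$\lambda F(y+B-u(X))\le\lambda F(y)-\theta\cdot B+\min_{u\in T(X)}\theta\cdot u+C_1(1+\Delta)/K.$$
So the left side of (12) is at most $V(y)\exp(\Lambda(\theta)+C_1(1+\Delta)/K)$.

Let $\mathbf e_i$ be the coordinate vectors. The vector $\theta$ is a convex combination of the vectors $\lambda\mathbf e_i/t_i$ and $-\lambda c\,\mathbf e_i$. It therefore lies within distance $\lambda c$ of $\mathcal S$, and $\Lambda(\theta)\le-\beta|\theta|$.

Suppose first that $G(y)\ge4N/(c\min_it_i)$. The largest of the $2N$ terms of $G$ is at least $G/(2N)>1$. The other term with the same index $i$ is then at most $1$. Hence $|\varphi_i(y)|\ge cG/(4N)$, and $\Lambda(\theta)\le-\beta\lambda c/(4N)$. For large $C_0$, the left side of (12) is at most $e^{-1/K}V(y)$.

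Otherwise $V(y)\le(4N/(c\min_it_i))^{\lambda K}$. Since $\nabla F$ is bounded, the left side of (12) is then at most $(C_0/c)^{\lambda K}$ for large $C_0$. ∎

*Proof of Theorem 2:* For large $s$, Lemma 5 applies with $K=s^{1/2}$, $c=s^{-1/4}$ and $\Delta=0$. Fix such an $s$ and write $V_n=V(W_n-st)$.

*1) The ideal system.* Suppose that the algorithm uses $\zeta_i$ and $\nu$ in place of their estimates. We have $W_n=(W_{n-1}+B_n-u)^+$, and taking the positive part can only decrease $V$.

If the initial reserves are independent with laws $p_i$, the reports are i.i.d. by Lemma 3. For any fixed $W_0$, iterating (12) gives
$$\mathbf EV_m\le e^{-m/K}V_0+\Gamma,\qquad\Gamma=2K(C_0/c)^{\lambda K}.$$
Let $p_*$ be the product of the smallest positive masses of the $p_i$. Conditioning on the initial reserves shows that, from any state $(Y_0,W_0)$,
$$\mathbf EV_m\le(e^{-m/K}V_0+\Gamma)/p_*. \tag{13}$$
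Fix $m$ such that $e^{-m/K}\le p_*/4$.

*2) The learning system.* Let $H_k$ be the event that the estimates used in slot $k$ satisfy $\hat\nu=\nu$ and $k_{\hat\zeta_i,p_i}\le2^{1/(mN)}k_{\zeta_i,p_i}$ for all $i$. This event is determined before slot $k$.

Cumulative reports and cumulative arrivals differ by the reserve, which is bounded. Hoeffding's inequality and Lemma 1(c) therefore show that $\mathbf P(H_k^c)$ decays exponentially in $k$. This estimate does not presuppose stability.

On $m$ consecutive slots in which the events $H_k$ hold, each trajectory has at most twice the probability that it has in the ideal system started from the same state. Given $n$, choose $n_0\equiv n\pmod m$ with $\sqrt n\le n_0<\sqrt n+m$, and put
$$a_j=\mathbf E\big[V_{n_0+jm};\ H_{n_0+1}\cap\dots\cap H_{n_0+jm}\big].$$
By (13), $a_{j+1}\le a_j/2+2\Gamma/p_*$. Bounded increments give $a_0\le e^{O(\sqrt n)}$. With $\Omega_n=\bigcap_{n_0<k\le n}H_k$, we conclude that
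$$\limsup_n\mathbf E[V_n;\Omega_n]\le\Gamma':=4\Gamma/p_*,\qquad n\,\mathbf P(\Omega_n^c)\to0. \tag{14}$$
By Lemma 4(b), $\log\Gamma'=O(\sqrt s\log s)$.

*3) Reported backlog and power.* We always have $W_n^i\le nA$. Thus (11), (14) and Jensen's inequality give
$$\limsup_n\mathbf EW_n^i\le st_i+\frac{\log(1+\Gamma')}{\lambda c}=st_i+o(s).$$
Since the reserves are bounded, this proves stability.

An action is inefficient only if $\hat\nu\ne\nu$ or some $W_{n-1}^i<\hat R$. In the second case $F\ge s-\hat R/t_i$ by (11). Markov's inequality, (14) and Lemma 1(a) give $\varepsilon\le e^{-\lambda s+o(s)}$. The algorithm does not depend on $\lambda$, so we may let $\lambda\uparrow\mathcal E(t)$.

*4) Reserve and information.* The ideal reserve is an irreducible aperiodic chain on the finite support of $p_i$, with stationary law $p_i$. The estimated kernel converges almost surely to the ideal one. So over any fixed number of slots ending at $n$, the actual and ideal chains can be coupled to agree with probability tending to one. Hence the law of $Y_n^i$ tends to $p_i$.

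By bounded convergence and Lemma 3,
$$\mathbf ED\big(k_{\hat\zeta_i,p_i}(\cdot\mid Y_{n-1}^i+A_n^i)\,\|\,\zeta_i\big)\to\mathcal I_i(p_i). \tag{15}$$
Lemma 2(c) gives $J_i\le\mathcal I_i(p_i)$, and Lemma 4(b) completes the proof. ∎

*Achievability in Theorem 1(b):* For small $\eta>0$, take $r_i=d_i(\rho)+\eta$ and $t_i=\delta_i-d_i(\rho)-2\eta$. By Theorem 2, the constraints (5) hold for large $s$, and the exponent is at least $\mathcal E(t)$. Monotonicity and homogeneity give $\mathcal E(t)\to\mathcal E(\delta-d(\rho))$ as $\eta\to0$. ∎

### F. Signalling Energy and Bits

We use two results of Föllmer, in the form given in [15, Proposition 1 and Theorems 2 and 4].

- If $d\Xi=S\,d\tau+d\mathsf W$ with $S$ adapted, the divergence of the law of $\Xi$ from Wiener measure is at most $\frac12\mathbf E\int S^2$.
- Let $g$ be a bounded probability density with respect to the standard normal law. The feedback signal $S_\tau=\partial_x\log\mathbf Eg(x+\mathsf W_{1-\tau})\big|_{x=\Xi_\tau}$ gives $\Xi_1$ the density $g$, and $\frac12\mathbf E\int S^2$ equals the divergence of the law of $\Xi_1$ from the standard normal law.

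The second result needs pathwise uniqueness, which holds because the drift is locally Lipschitz for $\tau<1$.

*Proof of Theorem 3(a):* The first result and Lemma 2(c) give $\bar S_i\ge N_iJ_i$. Theorem 1(a) gives $J_i\ge(\kappa\sigma_i^2/\delta_i^2-o(1))/s^2$, and Lemma 1(a) gives $\varepsilon\ge0$. This proves the lower bound.

For the upper bound, run the algorithm with $r=(1-2\eta)\delta$ and $t=\eta\delta$. Its excess data power is exponentially small in $s$, since $\mathcal E(t)>0$.

The reports are conveyed as follows. Let
$$\check\zeta_n(b)=\frac{1+\#\{k<n:B_k^i=b\}}{n+A},$$
which both parties know. Partition the line into intervals of standard normal measure $\check\zeta_n(b)$. The report is the index of the interval that contains $\Xi_1$. To give the report the required law $\mu_n$, the user applies the second result with $g=\mu_n(b)/\check\zeta_n(b)$ on interval $b$. The expected energy is $N_i\mathbf ED(\mu_n\|\check\zeta_n)$.

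If $n_b$ counts the reports equal to $b$, then
$$\prod_{k\le n}\check\zeta_k(B_k^i)=\frac{A!\prod_bn_b!}{(n+A)!}\ge(n+1)^{-A}\prod_{k\le n}\zeta_i(B_k^i).$$
So using $\check\zeta_k$ in place of $\zeta_i$ raises the sum of the expected divergences by at most $A\log(n+1)$. By (15), $\bar S_i\le N_i\mathcal I_i(p_i)$. Apply Lemma 4(b) and let $\eta\to0$. ∎

*Proof of Theorem 3(b):* The last assertion follows from Lemma 2(c) and Theorem 1(a). For the construction, let $L=2^m>2A$. The *level* of slot $n$ is the largest $j\le2m$ such that $2^j$ divides $n$. Put
$$b_j=L\big(2-2^{(j-2m)/4}\big)\in[L,2L).$$

Each user keeps an error, initially zero, to which it adds $A_n^i-\gamma_i$ in slot $n$. If the error has magnitude at least $b_j$ in a slot of level $j$, the user sends its sign and subtracts $3L/2$ times that sign. The magnitude is then below $L$. Otherwise the user sends the empty message. The base station thus has an estimate $\hat Z_n^i$ within $2L$ of $Z_n^i$.

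Let slot $n$ have level $j<2m$. The magnitude of the error was below $b_{j+1}$ after slot $n-2^j$, and also after any later correction. A nonempty message in slot $n$ therefore requires the centred arrival walk to move by $b_j-b_{j+1}$ within $2^j$ slots. By Hoeffding's maximal inequality, this has probability at most $2\exp(-c_12^{(2m-j)/2})$, with $c_1>0$ depending only on $A$.

A ternary message that is nonempty with probability $q$ has entropy $O(\sqrt q)$, and slots of level $j$ have density at most $2^{-j}$. The entropy rate is therefore at most
$$O(4^{-m})\sum_{k\ge0}2^k\exp(-c_12^{k/2}/2)=O(L^{-2}).$$

For the scheduler, choose $t=(1-\eta)\delta$ and $\lambda'$ with $\lambda<\lambda'<\mathcal E(t)$. Use Lemma 5 for $\lambda'$, with $c=c_0$, $\Delta=2L\sqrt N$, $K=C_0(1+\Delta)/c_0$, $y=Z_{n-1}-st$ and $\hat y=\hat Z_{n-1}-st$. Cancel the selected transmission if that user has $\hat Z_{n-1}^i<2L+\hat R$. All remaining transmissions are feasible.

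Take $L\in[\eta's,2\eta's]$ for a small fixed $\eta'>0$. A cancellation implies $Z_{n-1}^i<4L+\hat R$. For large $s$ this gives $y_i+A\le0$, so the cancellation can only decrease $V$. By (12),
$$\limsup_n\mathbf EV(Z_n-st)\le e^{O(L)}.$$
As in step 3) above, $\bar Z\le st+O(L)$ and $\varepsilon\le e^{-\lambda's+O(L)}$, with constants that do not depend on $\eta'$. Choosing $\eta'$ small enough completes the proof. ∎

## VI. CONCLUSIONS

For regular arrival rates and large delays, the backlog needed to save power and the backlog needed to save information add. The first depends on the fading and on the other users. The second depends only on the user's own arrival variance and information rate. An auction with local bids attains this limit while learning the statistics on-line.

Two questions remain open. At non-regular arrival rates, Proposition 1 determines the tradeoff only within a factor of two in backlog. For reports measured by entropy rather than by mutual information or energy, we have found the order of the overhead but not its constant.
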